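\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\bv}[1]{\mathbf{#1}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\dom}{\lesssim_{\mathrm{P}}}
\newcommand{\tail}[1]{\bar{\bv{A}}_{-#1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}{Definition}

\title{Dimension-Free Diagonal Estimation\\ Despite Large Off-Diagonal Entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose $\bv{A}\in\R^{n\times n}$ is accessible only through matrix-vector products, and let $\tail{k}$ be what remains after deleting its diagonal and the $k$ largest off-diagonal entries of every row. For any $m\geq Ck\log(2/\delta)$, we use $m$ non-adaptive products to compute an unbiased estimate $\tilde{\bv{d}}$ of the diagonal that satisfies, with probability $1-\delta$,
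\begin{align*}
\|\tilde{\bv{d}}-\diag(\bv{A})\|_2\leq C\sqrt{\frac{\log(2/\delta)}{m}}\,\|\tail{k}\|_F.
\end{align*}
Here $C$ is an absolute constant, and the deleted entries have unknown positions and arbitrary sizes. This is the bound of \cite{DM23} for Hutchinson's estimator, with the large entries removed from the right side. It gives error $\epsilon\|\tail{k}\|_F$ with constant probability from $O(k+1/\epsilon^2)$ products, improving on the $O(k\log n+1/\epsilon^2)$ that follows from sparse recovery. We prove that this count is optimal even for adaptive methods, and that no method based on Rademacher, CountSketch, or Gaussian vectors can avoid a dependence on $n$.
\end{abstract}

\section{Introduction}
We ask whether the diagonal of an implicit matrix can be estimated in a way that is insensitive both to the dimension and to a few large entries in each row. The starting point is the following standard method \cite{Hut90,BKS07}.

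\begin{definition}[Hutchinson's Diagonal Estimator]
Draw $\bv{g}^1,\ldots,\bv{g}^m$ independently and uniformly from $\{-1,+1\}^n$. Estimate each $A_{ii}$ by the average of the $m$ ratios $(\bv{A}\bv{g}^\ell)_i/g^\ell_i$.
\end{definition}

Write $\bar{\bv{A}}$ for the off-diagonal part of $\bv{A}$. Dharangutte and Musco \cite{DM23} proved that the $\ell_2$ error of this estimator is $O(\sqrt{\log(2/\delta)/m})\cdot\|\bar{\bv{A}}\|_F$ with probability $1-\delta$, removing a $\log n$ that a union bound had left in \cite{BN22}. The matrix they use to show tightness has a single non-zero entry. So one large off-diagonal entry is enough to determine the error of Hutchinson's estimator, even when the rest of the matrix is negligible.

Matrices with a few dominant entries per row are common. Functions of sparse matrices are the standard example \cite{BR07}. For such inputs a better benchmark is $\|\tail{k}\|_F$, where $\tail{k}$ is obtained from $\bar{\bv{A}}$ by zeroing the $k$ entries of largest magnitude in each row. Equivalently, $\|\tail{k}\|_F$ is the distance from $\bv{A}$ to the matrices with at most $k$ off-diagonal non-zeros per row. Low-rank deflation \cite{BN22,ETW24} does not reach this benchmark, as a permutation matrix shows.

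If the positions of the large entries are known, they can be eliminated by graph coloring \cite{TS12} or by least squares \cite{ACD26}, and the second method needs only $m=O(k+1/\epsilon^2)$ products for error $\epsilon\|\tail{k}\|_F$. If the positions are unknown, one can look for them with compressed sensing, as in \cite{PN23}. The best bound that we know how to derive from earlier work runs CountSketch \cite{CCF04} on every row, subtracts the sparse matrix it finds, and applies \cite{DM23} to the remainder. This takes $O(k\log(n/\delta)+\log(2/\delta)/\epsilon^2)$ products, so the $\log n$ is back. We show that it can be removed here too.

\begin{theorem}[Main Theorem]
\label{thm:main}
There is an absolute constant $C$ such that the following holds for all $\delta\in(0,1]$, $k\geq1$ and $m\geq Ck\log(2/\delta)$. With parameters that depend only on $m$ and $\delta$, the estimator $\tilde{\bv{d}}$ of Definition~\ref{def:est} uses at most $m$ non-adaptive products with $\bv{A}$. For every $\bv{A}\in\R^{n\times n}$ it is unbiased, and with probability at least $1-\delta$:
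\begin{align*}
\|\tilde{\bv{d}}-\diag(\bv{A})\|_2\leq C\sqrt{\frac{\log(2/\delta)}{m}}\,\|\tail{k}\|_F.
\end{align*}
The same quantity bounds $(\E\|\tilde{\bv{d}}-\diag(\bv{A})\|_2^2)^{1/2}$.
\end{theorem}

In particular, $m=O((k+1/\epsilon^2)\log(2/\delta))$ products give error $\epsilon\|\tail{k}\|_F$. For constant $\delta$, not knowing where the large entries are costs only a constant factor.

In \cite{DM23} the $\log n$ was removed by a better analysis of the same estimator. Here a new estimator is needed. We cannot afford to locate the large entries, because stable non-adaptive sparse recovery takes $\Omega(k\log(n/k))$ measurements even for one row \cite{PW11}. Nor can we keep the usual query vectors. In Section~\ref{sec:lower} we show that any method that multiplies $\bv{A}$ only by vectors in $\{0,\pm1\}^n$ needs $\Omega(\log n)$ products already for $k=1$, and that Gaussian vectors need $\Omega(k\log(n/k^2))$ products to match Theorem~\ref{thm:main}. We instead use query vectors whose entries are geometric sequences with random ratios. Hutchinson's ratios for one row then form a time series, in which the diagonal entry is the constant term and every other entry is a sinusoid. We average this series with data-dependent weights that suppress the large sinusoids without identifying them.

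For constant $\delta$, Theorem~\ref{thm:main} is tight in a strong sense. Fix any rate of decay for the sorted entries of the rows. On matrices with that decay, our estimator with $O(m)$ products has worst-case error no larger than that of any adaptive algorithm with $m$ products (Theorem~\ref{thm:profile}). Our method also strengthens the variance bound of \cite{LPT21} for sketching and the fixed-sparsity approximation bound of \cite{ACD26}, as we explain in Section~\ref{sec:general}. All results concern the number of products in exact arithmetic. Our constants are very large, and we do not claim that the estimator is practical as stated or that the dependence on $\delta$ is optimal.

\section{Preliminaries}
\noindent\textbf{Notation.} Vectors may be complex, $\|\cdot\|_2$ is the Euclidean norm, and $\bv{x}^T$ is the transpose \emph{without} conjugation. The all ones vector is $\bv{1}$. A product of $\bv{A}$ with a complex vector is counted as two real products. The letters $c,C,C_0,\ldots$ denote positive absolute constants, and $c,C$ may change from line to line. Throughout, $B=200$.
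\medskip

\noindent\textbf{Random Variables.} Our intermediate quantities are heavy tailed. We will only need their tails to decay at some fixed polynomial rate, since a median can then supply as many moments as we like.

\begin{definition}[Domination]
For non-negative random variables $X$ and $Y$, we write $X\dom Y$ if there are absolute constants $c,C$ such that $\Pr[X>tY]\leq Ct^{-c}$ for all $t\geq1$.
\end{definition}

The next fact follows from the union bound, Markov's inequality, and integration of tails. It requires no independence.

\begin{fact}
\label{fact:dom}
The relation $\dom$ is transitive, and is preserved by adding or multiplying two instances and by fixed positive powers. If $Y$ is $\mathcal{F}$-measurable and $\E[X^c\mid\mathcal{F}]\leq CY^c$, then $X\dom Y$. Conversely, if $X\dom1$, then $\E[X^c]\leq C$ for some $c,C$.
\end{fact}

For example, if $\gamma$ is a standard complex Gaussian, then $|\gamma|^2$ is exponential with mean $1$, so $|\gamma|\dom1$ and $1/|\gamma|\dom1$.

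\subsection{From Diagonal Estimation to Filtering}

\begin{definition}[Geometric Probes]
Let $\gamma_1,\ldots,\gamma_n$ be standard complex Gaussians and let $\omega_1,\ldots,\omega_n$ be uniform on the unit circle, all independent. A probe sequence of order $N$ consists of the vectors $\bv{g}^0,\ldots,\bv{g}^{2N-2}\in\CC^n$ with entries $g^\ell_j=\gamma_j\omega_j^\ell$.
\end{definition}

The same probes serve all rows, but each row is processed separately. Fix a row $i$ and let $d=A_{ii}$. Relabel the coordinates so that $i$ becomes $0$ and the off-diagonal entries of the row are $a_1,\ldots,a_{n-1}$, in order of decreasing magnitude. Let $\tau_k^2=\sum_{j>k}a_j^2$, so that $\|\tail{k}\|_F^2$ is the sum of $\tau_k^2$ over all rows. Hutchinson's ratios for this row are
\begin{align}
\label{eq:series}
h_\ell=\frac{(\bv{A}\bv{g}^\ell)_0}{g^\ell_0}=d+\frac{1}{\gamma_0}\sum_{j\geq1}a_j\gamma_jz_j^\ell,
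\end{align}
where the points $z_j=\omega_j/\omega_0$ are independent and uniform on the circle. For convenience we set $a_j=0$ for $j\geq n$ and give these indices their own independent $\gamma_j$ and $z_j$.

Let $\bv{H}$ be the $N\times N$ Hankel matrix with entries $H_{\ell\ell'}=h_{\ell+\ell'}$ for $0\leq\ell,\ell'<N$. With $\bv{v}(z)=(1,z,\ldots,z^{N-1})^T$, we can rewrite \eqref{eq:series} as
\begin{align}
\label{eq:hankel}
\bv{H}&=d\,\bv{1}\bv{1}^T+\bv{E} & &\text{where} & \bv{E}&=\frac1{\gamma_0}\sum_{j\geq1}a_j\gamma_j\bv{v}(z_j)\bv{v}(z_j)^T.
\end{align}
We identify a vector $\bv{q}\in\CC^N$ with the polynomial $q(z)=\bv{v}(z)^T\bv{q}$, and call it a \emph{filter} if $q(1)=1$. Every filter has $\|\bv{q}\|_2\geq1/\sqrt N$. A filter gives an estimate of $d$ and an observable residual:
\begin{align*}
\alpha(\bv{q})&=\frac1N\bv{1}^T\bv{H}\bv{q} & &\text{and} & \rho(\bv{q})&=\|\bv{H}\bv{q}-\alpha(\bv{q})\bv{1}\|_2.
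\end{align*}
Since $\bv{H}\bv{q}=d\bv{1}+\bv{E}\bv{q}$, the error $\alpha(\bv{q})-d$ is the mean of the entries of $\bv{E}\bv{q}$, and $\rho(\bv{q})$ is the norm of $\bv{E}\bv{q}$ after this mean is subtracted. So $\rho(\bv{q})$ does not depend on $d$, and $\rho(\bv{q})\leq\|\bv{E}\bv{q}\|_2$. The following lemma controls a filter $\bv{q}$ fitted to the data by means of a filter $\bv{p}$ that appears only in the analysis.

\begin{lemma}
\label{lem:two}
For any two filters $\bv{p}$ and $\bv{q}$, we have
$|\alpha(\bv{q})-d|\leq\|\bv{p}\|_2\,\rho(\bv{q})+\|\bv{E}\bv{p}\|_2\|\bv{q}\|_2$.
\end{lemma}
\begin{proof}
Because $\bv{p}^T\bv{1}=1$ and $\bv{E}^T=\bv{E}$, we have $\bv{p}^T(\bv{H}\bv{q}-\alpha(\bv{q})\bv{1})=d-\alpha(\bv{q})+\bv{q}^T\bv{E}\bv{p}$. Apply Cauchy--Schwarz to the two inner products.
\end{proof}

These ingredients are classical. Cancelling sinusoids with a polynomial is Prony's method, and minimizing $\rho$ over filters is the APES method of spectral analysis \cite{SLL99}. Lemma~\ref{lem:two} is a form of the argument that convolutions commute, which is used for adaptive denoising in \cite{JN09,OHJN16}. Those papers treat white Gaussian noise and lose logarithmic factors. Our noise is itself a sum of sinusoids of unknown size, and we can only afford to lose constants. Our estimator therefore measures the noise level before it fits a filter.

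\begin{definition}[Filtered Diagonal Estimator]
\label{def:est}
The parameters are an integer $L\geq1$ and an odd integer $r\geq 1$. Set $N_0=BL$, $T=2BN_0$ and $N_1=BT$. One \emph{trial} multiplies $\bv{A}$ by three independent probe sequences, of orders $N_0$, $N_0$ and $N_1$, and does the following for each row.
\begin{itemize}
\item For $K\in\{1,2,4,\ldots\}$, use the first sequence to compute $\alpha_K=\alpha(\bv{q}_K)$, where $\bv{q}_K$ minimizes $\rho$ over filters of norm at most $K/\sqrt{N_0}$. Compute $\alpha_K'$ in the same way from the second sequence.
\item Set $\theta=\min_K K|\alpha_K-\alpha'_K|$.
\item Using the third sequence, find the filter $\hat{\bv{q}}$ that minimizes $\rho(\bv{q})^2+N_1^2\theta^2\|\bv{q}\|_2^2$. Output the real part of $\alpha(\hat{\bv{q}})$.
\end{itemize}
Ties are broken in favor of the filter of least norm. The estimate $\tilde{\bv{d}}$ is the entrywise median of $r$ independent trials.
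\end{definition}

A trial uses $O(L)$ products, and each filter solves a convex least squares problem of size $O(L)$. Only finitely many $K$ need to be examined, because $\bv{q}_K$ stops changing once the least norm unconstrained minimizer is feasible.

\section{Proof of Main Theorem}
We will apply Lemma~\ref{lem:two} with a filter $\bv{p}$ that vanishes at the points $z_j$ of the largest entries, so that these entries do not appear in $\bv{E}\bv{p}$. The lemma then asks for a fitted filter with both a small residual and a small norm. Minimizing $\rho$ alone gives no control of the norm. A fixed bound on the norm does not work either. In a constant fraction of the rows some large entry has $z_j$ very close to $1$, no filter within the bound can cancel it, and the error grows with the size of that entry.

So the norm must be allowed to grow when this reduces the residual substantially, which is what the penalty in Definition~\ref{def:est} does. For this to work, $\theta$ must be neither much too large nor much too small. We prove both facts from two estimates on polynomials at random points.

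\subsection{Filters at Random Points}
The first estimate says that a filter of length $BL$ can vanish at $L$ random points and still have nearly the least possible norm. The second says that a filter of length $M$ cannot be small at all of $BM$ random points. Both follow from the next lemma, which uses a fast decreasing polynomial in the sense of \cite{IT90} to damp a random product.

\begin{lemma}
\label{lem:damp}
For every integer $L\geq1$ and real $R\geq1$, there is a polynomial $w$ of degree at most $170L$, with $w(1)=1$, that has the following property. Fix $\zeta=e^{\mathrm{i}\phi}$ with $|\phi|\leq\pi$ and let $u=L|\phi|$. Let $z_1,\ldots,z_J$ be independent uniform points on the circle with $J\leq BL$, and let $\Pi=\prod_{j=1}^J|\zeta-z_j|/|1-z_j|$. Then
\begin{align*}
\Pr\left[|w(\zeta)|\max(\Pi,1/\Pi)>e^{R-u^{3/4}/2}\right]\leq2e^{-c(R+\sqrt u)}.
\end{align*}
\end{lemma}
\begin{proof}
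The event is empty when $u=0$, so assume $u>0$. Let $\psi=\max(R,R^{1/4}u^{3/4})$. Since $\psi\geq u^{3/4}$, it suffices to show that
\begin{align}
\label{eq:twoparts}
|w(\zeta)|&\leq e^{R-\psi} & &\text{and} & \Pr\left[|\log\Pi|>\psi/2\right]&\leq2e^{-c(R+\sqrt u)}.
\end{align}
We first construct $w$. Let $F_b(z)=(1+z+\ldots+z^{b-1})/b$. Then $F_b(1)=1$ and $|F_b(\zeta)|\leq\min(1,\pi/(b|\phi|))$. Define
\begin{align*}
w&=\prod_{l\geq0}F_{b_l}^{\,r_l}, & b_l&=\left\lceil\frac{9L}{2^lR}\right\rceil, & r_l&=\left\lceil2R\cdot2^{3l/4}\right\rceil.
\end{align*}
All but finitely many factors equal $F_1=1$. Since $r_l\leq3R\cdot2^{3l/4}$, the degree of $w$ is $\sum_l(b_l-1)r_l\leq27L\sum_l2^{-l/4}\leq170L$. If $u\leq R$, then $|w(\zeta)|\leq1=e^{R-\psi}$. Otherwise, choose $l$ with $2^lR\leq u<2^{l+1}R$. Then $b_l|\phi|\geq9$, so $|F_{b_l}(\zeta)|\leq\pi/9<1/e$. Also $r_l\geq2R(u/2R)^{3/4}\geq\psi$. Hence $|w(\zeta)|\leq e^{-\psi}$, which proves the first part of \eqref{eq:twoparts}.

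For the second part, let $z$ be uniform on the circle and let $X=\log|\zeta-z|-\log|1-z|$. By rotation invariance $\E X=0$. If $X>x>0$, then $|1-z|<|\phi|/(e^x-1)$, because $|\zeta-z|\leq|1-z|+|\phi|$. If $X<-x$, the same bound holds for $|\zeta-z|$. As $\Pr[|1-z|<y]\leq y/2$, we get $\Pr[|X|>x]\leq|\phi|/(e^x-1)$, and therefore
\begin{align*}
\E\left[X^2e^{|X|/2}\right]\leq|\phi|\int_0^\infty\frac{(2x+x^2/2)e^{x/2}}{e^x-1}\,dx\leq C|\phi|.
\end{align*}
From $e^y\leq1+y+y^2e^{|y|}$ it follows that $\E e^{\lambda X}\leq e^{C\lambda^2|\phi|}$ for $|\lambda|\leq1/2$. Thus $\E e^{\lambda\log\Pi}\leq e^{CB\lambda^2u}$, and a Chernoff bound gives
\begin{align*}
\Pr\left[|\log\Pi|>\psi/2\right]\leq2e^{-c\min(\psi,\psi^2/u)}.
\end{align*}
Finally, $\min(\psi,\psi^2/u)=\max(R,\sqrt{Ru})\geq(R+\sqrt u)/2$.
\end{proof}

\begin{lemma}[Cancelling the Large Entries]
\label{lem:cancel}
Consider a probe sequence of order $N=BL$, and let $\bv{p}\in\CC^N$ be the least norm filter that vanishes at $z_1,\ldots,z_L$. Then $\|\bv{p}\|_2\dom1/\sqrt N$ and $\|\bv{E}\bv{p}\|_2\dom\tau_L$.
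\end{lemma}
\begin{proof}
Fix $R\geq1$ and take $w$ from Lemma~\ref{lem:damp}. The polynomial $p_R(z)=w(z)\prod_{j\leq L}(z-z_j)/(1-z_j)$ has degree at most $171L<N$, equals $1$ at $z=1$, and vanishes at $z_1,\ldots,z_L$. By Parseval's identity,
\begin{align*}
N\|\bv{p}\|_2^2\leq N\|\bv{p}_R\|_2^2=\sum_{\zeta^N=1}|p_R(\zeta)|^2.
\end{align*}
The root $\zeta=e^{2\pi\mathrm{i}l/N}$, for $-N/2<l\leq N/2$, has $u=2\pi|l|/B$. Both $e^{-c\sqrt u}$ and $e^{-u^{3/4}}$ have bounded sums over $l\in\mathbb{Z}$. So by Lemma~\ref{lem:damp} and a union bound, $N\|\bv{p}\|_2^2\leq Ce^{2R}$ with probability at least $1-Ce^{-cR}$. Since $R\geq1$ is arbitrary, this is the first claim.

By \eqref{eq:hankel}, $\bv{E}\bv{p}=\gamma_0^{-1}\sum_{j>L}a_j\gamma_jp(z_j)\bv{v}(z_j)$. Given $\gamma_0$ and $z_1,\ldots,z_L$, the terms are uncorrelated and each $|p(z_j)|^2$ has mean $\|\bv{p}\|_2^2$. Hence
\begin{align*}
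\E\left[\|\bv{E}\bv{p}\|_2^2\mid\gamma_0,z_1,\ldots,z_L\right]=|\gamma_0|^{-2}N\|\bv{p}\|_2^2\,\tau_L^2,
\end{align*}
and the second claim follows from the first and Fact~\ref{fact:dom}.
\end{proof}

\begin{lemma}[Short Filters Cannot Cancel Many Points]
\label{lem:short}
Let $M\geq1$ and $J=BM$. For independent uniform points $z_1,\ldots,z_J$ on the circle, let $\Lambda(z_1,\ldots,z_J)$ be the minimum of $\sum_j|q(z_j)|^2$ over filters $\bv{q}\in\CC^M$. Then $1/\Lambda\dom1$.
\end{lemma}
\begin{proof}
Fix $R\geq1$ and take $w$ from Lemma~\ref{lem:damp} with $L=M$. For every filter $\bv{q}\in\CC^M$, the product $qw$ has degree less than $J$. Lagrange interpolation gives
\begin{align*}
1=q(1)w(1)&=\sum_{j=1}^Jy_j\,q(z_j) & &\text{where} & y_j&=w(z_j)\prod_{l\neq j}\frac{1-z_l}{z_j-z_l}.
\end{align*}
By Cauchy--Schwarz, $1/\Lambda\leq\sum_j|y_j|^2$. The variable $u_j=M|\arg z_j|$ is uniform on $[0,\pi M]$, so $\sum_j\E f(u_j)\leq(B/\pi)\int_0^\infty f$ for any $f\geq0$. Condition on $z_j$ and apply Lemma~\ref{lem:damp} with $\zeta=z_j$ to the other points. Summing over $j$, we find that $|y_j|^2\leq e^{2R-u_j^{3/4}}$ holds for all $j$, except with probability $\sum_j2\E e^{-c(R+\sqrt{u_j})}\leq Ce^{-cR}$. By Markov's inequality, $\sum_je^{-u_j^{3/4}}\leq e^R$ except with probability $Ce^{-R}$. Therefore $\Pr[1/\Lambda>e^{3R}]\leq Ce^{-cR}$.
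\end{proof}

\subsection{Estimating the Noise Level}
Next we show that $\theta$ is unlikely to be too small. We do not analyze the optimization that defines $\alpha_K$. We use only that adding a constant to the series $\bv{h}=(h_\ell)$ adds the same constant to $\alpha_K$. In Gaussian noise, an estimator with this property is the best linear unbiased estimator plus an independent term, a classical observation from the theory of equivariant estimation.

\begin{lemma}
\label{lem:anti}
Consider a probe sequence of order $N_0$. There is a random variable $\sigma$, determined by $\gamma_0$ and the $z_j$, such that $\tau_T/\sqrt T\dom\sigma$ and the following holds. If $f$ is measurable and $f(\bv{h}+x\bv{1})=f(\bv{h})+x$ for all $\bv{h}$ and all $x\in\CC$, then for all $y\in\CC$ and $\eta>0$,
\begin{align*}
\Pr\left[|f(\bv{h})-y|<\eta\sigma\mid\gamma_0,z_1,z_2,\ldots\right]\leq\eta^2.
\end{align*}
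\end{lemma}
\begin{proof}
Let $\bv{q}$ minimize $\sum_ja_j^2|q(z_j)|^2$ over filters in $\CC^{2N_0-1}$. Call the minimum $\lambda$, and set $\sigma=\sqrt\lambda/|\gamma_0|$. Condition on $\gamma_0$ and the $z_j$. The probability bound is trivial if $\sigma=0$, so assume $\sigma>0$. The vector $\boldsymbol\xi=\bv{h}-d\bv{1}$ is a complex linear function of $\gamma_1,\gamma_2,\ldots$, and $\beta=\bv{q}^T\boldsymbol\xi$ is a complex Gaussian with variance $\sigma^2$.

By the optimality of $\bv{q}$, the variable $\beta$ is uncorrelated with $\bv{x}^T\boldsymbol\xi$ whenever $\bv{x}^T\bv{1}=0$. Every entry of $\boldsymbol\xi-\beta\bv{1}$ has this form, so $\beta$ is independent of $\boldsymbol\xi-\beta\bv{1}$. Now $f(\bv{h})=d+\beta+f(\boldsymbol\xi-\beta\bv{1})$, and the density of $\beta$ is at most $1/(\pi\sigma^2)$. This gives the probability bound.

It remains to show that $\tau_T^2/T\dom\lambda$, and we may assume $\tau_T>0$. For $b=1,\ldots,T$, let $W_b$ be the sum of $a_j^2$ over $j\equiv b\pmod T$. Because the entries are sorted, $W_b\geq\sum_{l\geq1}a_{lT}^2\geq\tau_T^2/T$. Independently of everything else, draw one index $j_b$ from each residue class, choosing $j$ with probability $a_j^2/W_b$. Writing $\E'$ for the average over these indices,
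\begin{align*}
\lambda=\sum_{b=1}^TW_b\,\E'|q(z_{j_b})|^2\geq\frac{\tau_T^2}{T}\,\E'\Lambda(z_{j_1},\ldots,z_{j_T}),
\end{align*}
where $\Lambda$ is as in Lemma~\ref{lem:short} with $M=2N_0$. For each choice of indices the $T$ points are independent and uniform, so $\E\Lambda^{-c}\leq C$ by that lemma and Fact~\ref{fact:dom}. Jensen's inequality for the convex function $x^{-c}$ gives $\E(T\lambda/\tau_T^2)^{-c}\leq C$, and Markov's inequality finishes the proof.
\end{proof}

\begin{lemma}
\label{lem:theta}
The noise level in Definition~\ref{def:est} satisfies $\tau_T/\sqrt L\dom\theta\dom\tau_L/\sqrt L$.
\end{lemma}
\begin{proof}
Adding a constant to $\bv{h}$ leaves $\rho$, and thus $\bv{q}_K$, unchanged. So Lemma~\ref{lem:anti} applies with $f=\alpha_K$. Condition on the second sequence and take $y=\alpha_K'$. A union bound over $K\in\{1,2,4,\ldots\}$ gives $\Pr[\theta<\eta\sigma]\leq\sum_K\eta^2/K^2\leq2\eta^2$. Hence $\sigma\dom\theta$. Since $T=O(L)$, the first relation follows.

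For the second, let $\bv{p}$ and $\bv{p}'$ be the filters of Lemma~\ref{lem:cancel} for the first two sequences, and let $\bv{E}$ and $\bv{E}'$ be the matrices from \eqref{eq:hankel}. Let $K$ be the least power of two for which both filters have norm at most $K/\sqrt{N_0}$. Then $K\dom1$. Since $\bv{p}$ is feasible, $\rho(\bv{q}_K)\leq\rho(\bv{p})\leq\|\bv{E}\bv{p}\|_2$, and Lemma~\ref{lem:two} gives $|\alpha_K-d|\leq2K\|\bv{E}\bv{p}\|_2/\sqrt{N_0}$. The same argument applies to $\alpha'_K$, so
\begin{align*}
\theta\leq\frac{2K^2}{\sqrt{N_0}}\left(\|\bv{E}\bv{p}\|_2+\|\bv{E}'\bv{p}'\|_2\right)\dom\frac{\tau_L}{\sqrt L}.
\end{align*}
\end{proof}

The two sides of Lemma~\ref{lem:theta} can be far apart, since $\tau_T$ may be much smaller than $\tau_L$. This is why the third sequence is longer than the first two. It can cancel $T$ entries, so the noise that remains in it is $\tau_T$.

\subsection{Completing the Proof}
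\begin{proof}[Proof of Theorem~\ref{thm:main}]
We begin with one row and one trial. Let $\bv{E}$ now refer to the third sequence, and let $\bv{p}$ be its filter from Lemma~\ref{lem:cancel}, with $T$ in place of $L$. Put $\nu=\|\bv{E}\bv{p}\|_2$ and $\mu=N_1\theta$. By Lemmas~\ref{lem:cancel} and~\ref{lem:theta}, $\nu\dom\tau_T\dom\sqrt{N_1}\,\theta$. So for any $t\geq1$, with probability at least $1-Ct^{-c}$,
\begin{align}
\label{eq:good}
\|\bv{p}\|_2&\leq t/\sqrt{N_1} & &\text{and} & \nu&\leq t\sqrt{N_1}\,\theta.
\end{align}
Suppose \eqref{eq:good} holds. By the optimality of $\hat{\bv{q}}$, we have $\rho(\hat{\bv{q}})^2+\mu^2\|\hat{\bv{q}}\|_2^2\leq\nu^2+\mu^2\|\bv{p}\|_2^2$. If $\theta=0$, then $\nu=\rho(\hat{\bv{q}})=0$, and $\alpha(\hat{\bv{q}})=d$ by Lemma~\ref{lem:two}. If $\theta>0$, then Lemma~\ref{lem:two} and Cauchy--Schwarz give
\begin{align*}
|\alpha(\hat{\bv{q}})-d|\leq\left(\|\bv{p}\|_2^2+\frac{\nu^2}{\mu^2}\right)^{1/2}\left(\rho(\hat{\bv{q}})^2+\mu^2\|\hat{\bv{q}}\|_2^2\right)^{1/2}\leq\mu\|\bv{p}\|_2^2+\frac{\nu^2}{\mu}\leq2t^2\theta.
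\end{align*}
We conclude that $|\alpha(\hat{\bv{q}})-d|\dom\theta\dom\tau_L/\sqrt L$. Taking the real part does not increase the error.

Now write $\tau_{L,i}$ for the value of $\tau_L$ in row $i$. We have shown that there are constants $c_0,C_0$ such that, with $\Delta_i=C_0\tau_{L,i}/\sqrt L$, the error of one trial in row $i$ exceeds $t\Delta_i$ with probability at most $t^{-c_0}/4$, for all $t\geq1$. Let $\bv{e}=\tilde{\bv{d}}-\diag(\bv{A})$. The median can only be far from $A_{ii}$ if at least half of the trials are, so
\begin{align*}
\Pr[|e_i|>t\Delta_i]\leq2^r(t^{-c_0}/4)^{r/2}=t^{-2\kappa},\qquad\text{where }\kappa=c_0r/4.
\end{align*}
As in \cite{LPT21}, we use the median to gain moments. Integrating the tail gives
\begin{align}
\label{eq:moment}
\E|e_i|^\kappa\leq2\Delta_i^\kappa.
\end{align}
Let $r$ be the least odd integer for which $\kappa\geq\max(2,\log(1/\delta))$, so $r=O(\log(2/\delta))$. In place of a union bound over the rows, we apply the triangle inequality in $L^{\kappa/2}$:
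\begin{align*}
\left(\E\|\bv{e}\|_2^\kappa\right)^{2/\kappa}\leq\sum_{i=1}^n\left(\E|e_i|^\kappa\right)^{2/\kappa}\leq2\sum_{i=1}^n\Delta_i^2=\frac{2C_0^2}{L}\|\tail{L}\|_F^2.
\end{align*}
The right side also bounds $\E\|\bv{e}\|_2^2$. By Markov's inequality, $\|\bv{e}\|_2^2$ exceeds $9$ times the right side with probability at most $3^{-\kappa}\leq\delta$.

A trial uses at most $C_1L$ real products, so we take $L=\lfloor m/(C_1r)\rfloor$. If the constant in the hypothesis $m\geq Ck\log(2/\delta)$ is large enough, then $L\geq k$ and $L\geq m/(2C_1r)$. Both error bounds follow.

Finally, fix a row and negate its $\gamma_0$ in every probe sequence of every trial. This preserves the distribution of the probes and replaces each $\bv{E}$ by $-\bv{E}$. All residuals, fitted filters, and values of $\theta$ for the row are unchanged, while each $\alpha(\bv{q})-d$ changes sign. So $e_i$ is symmetric. It is integrable by \eqref{eq:moment}, and hence has mean zero.
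\end{proof}

\section{General Sparsity Patterns}
\label{sec:general}
The probes treat all coordinates alike. If we divide by $g^\ell_j$ in \eqref{eq:series}, the same products yield an estimate of entry $j$ of the row, with the same analysis. For a vector $\bv{x}$, let $\bv{x}_{-k}$ be $\bv{x}$ with its $k$ largest entries zeroed. Applying \eqref{eq:moment} with constant $r$, and with $L$ a large multiple of $k$, gives:

\begin{corollary}
\label{cor:sketch}
For all $n$ and $k\geq1$ there is a random real matrix $\boldsymbol\Phi$ with $O(k)$ rows and $n$ columns that has the following property. For every $\bv{x}\in\R^n$ and every $j$, we can compute from $\boldsymbol\Phi$ and $\boldsymbol\Phi\bv{x}$ an estimate $\tilde x_j$ with
\begin{align*}
\E[\tilde x_j]&=x_j & &\text{and} & \E\left[(\tilde x_j-x_j)^2\right]&\leq\|\bv{x}_{-k}\|_2^2/k.
\end{align*}
\end{corollary}

A CountSketch of the same size has squared error $O(\|\bv{x}_{-k}\|_2^2/k)$ with constant probability \cite{CCF04,MP14}, but not in expectation: its variance is positive even when $\bv{x}$ has one non-zero entry. The variance bound proved in \cite{LPT21} is $O(\min(\|\bv{x}\|_1^2/k^2,\|\bv{x}\|_2^2/k))$. The bound in Corollary~\ref{cor:sketch} is at most both terms, since $\|\bv{x}_{-k}\|_2^2\leq\|\bv{x}\|_1^2/k$, and it can be arbitrarily smaller. Unlike CountSketch, our $\boldsymbol\Phi$ is dense.

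We can also replace the diagonal by any prescribed set of entries.

\begin{corollary}
\label{cor:pattern}
Let $S$ be a set of positions with at most $s\geq1$ in each row, and let $\bv{A}_S$ agree with $\bv{A}$ on $S$ and vanish elsewhere. Let $\bv{R}$ be $\bv{A}-\bv{A}_S$ with the $k$ largest entries of each row zeroed. For $m\geq C(k+s)$, we can use $m$ non-adaptive products to compute an unbiased estimate $\tilde{\bv{A}}$ of $\bv{A}_S$ with
\begin{align*}
\E\|\tilde{\bv{A}}-\bv{A}_S\|_F^2\leq\frac{Cs}{m}\|\bv{R}\|_F^2.
\end{align*}
\end{corollary}
\begin{proof}
Apply Corollary~\ref{cor:sketch} to every row $\bv{x}$ of $\bv{A}$, with a parameter $k'\geq k+s$ of order $m$. The norm $\|\bv{x}_{-k'}\|_2$ is at most that of the corresponding row of $\bv{R}$. Sum the variances over $S$.
\end{proof}

The corresponding bound in Theorem 1 of \cite{ACD26} is $\frac{s}{m-s-1}\|\bv{A}-\bv{A}_S\|_F^2$. So, at the cost of constant factors, the pattern may miss $\Omega(m)$ large entries in every row without affecting the accuracy on $S$.

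\section{Lower Bounds}
\label{sec:lower}
We first show that no algorithm improves on Theorem~\ref{thm:main} for constant $\delta$, whatever the rate at which the entries decay. The proof is in Appendix~\ref{app:profile}.

\begin{theorem}
\label{thm:profile}
Let $n$ be a power of two, let $\sigma_1\geq\ldots\geq\sigma_{n-1}\geq0$, and put $t_k=\sum_{j>k}\sigma_j^2$. Let $\mathcal{A}$ be the set of symmetric $n\times n$ matrices with $\|\tail{k}\|_F^2\leq nt_k$ for all $k\geq0$. For every randomized algorithm that makes $m\geq1$ adaptive queries, there is an $\bv{A}\in\mathcal{A}$ for which its output $\tilde{\bv{d}}$ satisfies, with probability at least $2/3$,
\begin{align*}
\|\tilde{\bv{d}}-\diag(\bv{A})\|_2^2\geq\frac{c\,n\,t_{64m}}{m}.
\end{align*}
\end{theorem}

Theorem~\ref{thm:main}, with $k=64m$ and constant $\delta$, attains this error on all of $\mathcal{A}$ using $O(m)$ products. Two profiles show that error $\epsilon\|\tail{k}\|_F$ with probability $2/3$ requires $\Omega(\min(n,k+1/\epsilon^2))$ products. If $k<n$ and $\sigma_j$ equals $1$ for $j\leq k$ and $0$ afterwards, no error is allowed, so $m\geq k/64$. If all $\sigma_j$ equal $1$, we need $c(n-1-64m)/m\leq\epsilon^2n$. This second case recovers the $\Omega(1/\epsilon^2)$ bound of \cite{ACD26}.

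\subsection{Standard Query Vectors}
Rademacher vectors, CountSketch, and coloring methods all use vectors whose entries take at most three values. The next result shows that this forces $m=\Omega(\log n)$ for any finite $\epsilon$, however the products are processed.

\begin{theorem}
\label{thm:alphabet}
Suppose a randomized algorithm computes $m\geq 1$ adaptive products $\bv{A}\bv{x}$, where the entries of each $\bv{x}$ take at most $Q\geq2$ distinct values. If $n\geq64Q^m$, there is a matrix with $\tail{1}=\bv{0}$ on which the algorithm returns $\diag(\bv{A})$ with probability at most $1/10$.
\end{theorem}
\begin{proof}
It is enough to consider a deterministic algorithm on a random input. Draw the rows independently. With probability $1/2$ row $i$ is zero. Otherwise it has $1$ on the diagonal, $-1$ in one other uniformly random position, and zeros elsewhere. Group the indices into classes on which every query vector is constant. There are at most $Q^m$ classes. Let $n_i$ be the size of the class of $i$, and let $Z$ be the set of rows in which all $m$ products vanish.

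Given the queries and their answers, the rows are still independent, because each is constrained separately. For $i\in Z$, the conditional probability that $A_{ii}=1$ is $\pi_i=(n_i-1)/(n+n_i-2)$, which lies between $(n_i-1)/(2n)$ and $1/2$. So any output is correct with conditional probability at most $\prod_{i\in Z}(1-\pi_i)$. By Cauchy--Schwarz, $\sum_{i\in Z}n_i\geq|Z|^2/Q^m$. If $|Z|\geq n/3$, it follows that $\sum_{i\in Z}\pi_i\geq\frac16(\frac{64}{3}-1)>3$. As $Z$ contains all zero rows, Hoeffding's inequality gives $\Pr[|Z|<n/3]\leq e^{-n/18}$. The success probability is thus at most $e^{-3}+e^{-n/18}<1/10$.
\end{proof}

Gaussian vectors escape this argument, but the dimension then appears in the size of the error. In Appendix~\ref{app:gauss} we prove:

\begin{theorem}
\label{thm:gauss}
Let $k\geq1$, $n\geq1000k^2$ and $1\leq m\leq n/100$. Let $\bv{G}\in\R^{n\times m}$ have independent standard Gaussian entries. For every estimator $\tilde{\bv{d}}$ computed from $\bv{G}$ and $\bv{A}\bv{G}$, there is a matrix with $\|\tail{k}\|_F\leq3$ for which, with probability at least $2/3$,
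\begin{align*}
\|\tilde{\bv{d}}-\diag(\bv{A})\|_2\geq\frac{c}{\sqrt m}\left(\frac{n}{400k^2}\right)^{k/(2m)}.
\end{align*}
\end{theorem}

So Gaussian vectors can give error $O(\|\tail{k}\|_F/\sqrt m)$ only when $m=\Omega(k\log(n/k^2))$, whereas geometric probes do so with $m=O(k)$.

\appendix
\section{Lower Bound Analysis}
In both proofs we draw $\bv{A}$ at random. We show that, for any fixed value of the algorithm's internal randomness, with probability at least $2/3$ the matrix lies in the stated class and the error is large. Averaging then gives one fixed hard matrix in the class.

\subsection{Arbitrary Decay Profiles}
\label{app:profile}
As in \cite{SER18}, we use the fact that Gaussian inputs remain Gaussian under adaptive queries.

\begin{fact}
\label{fact:cond}
Let $\bv{x}$ be a standard Gaussian vector, observed through finitely many adaptively chosen linear measurements. Given the measurements and their values, $\bv{x}$ is Gaussian, and its covariance is the orthogonal projector onto the common kernel of the measurements. In particular, a linear function $f(\bv{x})$ has conditional variance at least $f(\bv{y})^2/\|\bv{y}\|_2^2$ for every non-zero $\bv{y}$ in that kernel.
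\end{fact}

This follows by induction, since each measurement is fixed once the earlier answers are given.

\begin{proof}[Proof of Theorem~\ref{thm:profile}]
Assume $t_{64m}>0$, so that $n\geq128$, and set $\sigma_j=0$ for $j\geq n$. Let $b_0$ be the power of two in $[16m,32m)$. Call $b\in\{b_0,2b_0,4b_0,\ldots\}$ a \emph{level} if $\beta_b=\sigma_{2b}^2/2$ is positive. Let $\Sigma_b=\sum_{b'\geq b}b'\beta_{b'}$, summed over levels, and let $\Sigma=\Sigma_{b_0}$. By monotonicity, $b\sigma_{2b}^2\leq\sum_{b<j\leq2b}\sigma_j^2$ and $2b\sigma_{2b}^2\geq\sum_{2b\leq j<4b}\sigma_j^2$. Hence
\begin{align}
\label{eq:sigma}
2\Sigma_b&\leq t_b & &\text{and} & \Sigma&\geq t_{64m}/4.
\end{align}
For each level $b$, split the indices into consecutive blocks of length $b$. Let $\bv{W}_b$ be symmetric and block diagonal, with zero diagonal and independent $\mathcal{N}(0,\beta_b)$ entries above the diagonal in each block. Let $\bv{D}$ be diagonal with independent $\mathcal{N}(0,4\Sigma/m)$ entries. Take these matrices independent, and set $\bv{A}=\bv{D}+\sum_b\bv{W}_b$.

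We first check that $\bv{A}\in\mathcal{A}$ with probability at least $0.99$. Let $Z_b=\|\sum_{b'\geq b}\bv{W}_{b'}\|_F^2$. The entries of this sum have variances at most $\Sigma_b/b$, and the variances total at most $n\Sigma_b$. So $\E Z_b\leq n\Sigma_b$ and $\operatorname{Var}Z_b\leq4n\Sigma_b^2/b$. By Chebyshev's inequality, $Z_b\leq2n\Sigma_b$ for all levels, except with probability $\sum_b4/(nb)<0.01$. Given $k$, the levels up to $k$ contribute at most $k$ non-zeros to each row. If no level exceeds $k$, then $\tail{k}=\bv{0}$. Otherwise, for the first level $b>k$, \eqref{eq:sigma} gives $\|\tail{k}\|_F^2\leq Z_b\leq nt_b\leq nt_k$.

Next we bound the conditional variances, under the Gaussian law of $\bv{A}$. Let $\bv{X}\in\R^{n\times m}$ contain the queries. Let $\bv{P}_b$ be the block diagonal orthogonal projector that, within each block of length $b$, projects away from the restrictions of the queries. Put $\ell_{b,i}=1-(\bv{P}_b)_{ii}$, so that $\sum_i\ell_{b,i}\leq mn/b$. With weights $\pi_b=b\beta_b/\Sigma$, which sum to $1$, define
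\begin{align*}
\Gamma_i&=\sum_b\frac{3\pi_b^2\ell_{b,i}}{\beta_b}, & &\text{so that} & \frac1n\sum_i\Gamma_i&\leq\frac{3m}{\Sigma}.
\end{align*}
At most a quarter of the indices have $\Gamma_i>12m/\Sigma$. The fraction with $\ell_{b,i}>1/2$ for some $b$ is at most $\sum_b2m/b\leq1/4$. Let $i$ be one of the remaining indices, of which there are at least $n/2$.

Let $\bv{u}_b$ be column $i$ of $\bv{P}_b$ divided by $1-\ell_{b,i}$. It is supported on one block, its $i^\text{th}$ entry is $1$, it is orthogonal to all queries, and $\|\bv{u}_b\|_2^2=1/(1-\ell_{b,i})\leq2$. So $\bv{Y}=\sum_b\pi_b\bv{u}_b\bv{u}_b^T$ satisfies $\bv{Y}\bv{X}=\bv{0}$ and $Y_{ii}=1$. View $\bv{A}$ as a linear function of a standard Gaussian vector. We can realize $\bv{Y}$ as a value of this function by letting $\bv{W}_b$ be the off-diagonal part of $\pi_b\bv{u}_b\bv{u}_b^T$, and $\bv{D}$ the diagonal part of $\bv{Y}$.

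The squared entries of $\bv{u}_b\bv{u}_b^T$ above the diagonal sum to at most $(\|\bv{u}_b\|_2^4-1)/2\leq3\ell_{b,i}$, and $\|\diag(\bv{Y})\|_2\leq2$. The vector that realizes $\bv{Y}$ therefore has squared norm at most $\Gamma_i+m/\Sigma\leq13m/\Sigma$. By Fact~\ref{fact:cond}, $A_{ii}$ has conditional variance at least $\Sigma/(13m)$.

Thus, given the queries and answers, the error $\bv{e}=\tilde{\bv{d}}-\diag(\bv{A})$ is a Gaussian vector whose covariance has trace at least $v=n\Sigma/(26m)$. Whatever its mean, diagonalizing the covariance shows that $\E e^{-\lambda\|\bv{e}\|_2^2}\leq(1+2\lambda v)^{-1/2}$ for $\lambda>0$. With $\lambda=50/v$, Markov's inequality gives $\Pr[\|\bv{e}\|_2^2\leq v/100]\leq\sqrt{e/101}<0.17$. So with probability at least $0.82$ we have both $\bv{A}\in\mathcal{A}$ and $\|\bv{e}\|_2^2>v/100$. By \eqref{eq:sigma}, this proves the theorem.
\end{proof}

\subsection{Gaussian Query Vectors}
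\label{app:gauss}
The idea is that large entries which cannot be located act like additional noise. We make this precise with a second moment calculation that is standard in sparse regression (see e.g.\ \cite{Ver12}).

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Only the first row of $\bv{A}$ will be non-zero. Among the coordinates $2,\ldots,n$, choose $k$ disjoint groups of size $b=\lceil n/(4k)\rceil$, and a further disjoint set $I$ of size $\lceil n/2\rceil$. Let $U^2=(b/(100k))^{k/m}$, which is at least $(n/(400k^2))^{k/m}>1$. The row has three independent parts. The diagonal entry is $d\sim\mathcal{N}(0,U^2)$. A vector $\bv{u}$ has the value $\sqrt{(U^2-1)/k}$ at one uniformly random position in each group, and is zero elsewhere. A vector $\boldsymbol\xi$ is supported on $I$ and has independent $\mathcal{N}(0,4/|I|)$ entries there. By Chebyshev's inequality, $\|\tail{k}\|_F\leq\|\boldsymbol\xi\|_2\leq3$ with probability at least $0.99$.

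The estimator sees $\bv{G}$ and $d\bv{g}+\bv{G}^T\bv{u}+\bv{G}^T\boldsymbol\xi$, where $\bv{g}\in\R^m$ is the first row of $\bv{G}$. The rows of $\bv{G}$ indexed by $I$ form a matrix whose least singular value is below $\sqrt{|I|}-\sqrt m-t$ with probability at most $e^{-t^2/2}$ \cite{DS01}. So with probability at least $0.99$ this singular value is at least $\sqrt{|I|}/2$. In that case, given $\bv{G}$, the vector $\bv{G}^T\boldsymbol\xi$ is distributed as a standard Gaussian $\bv{z}\in\R^m$ plus independent noise, which an estimator could generate itself. It therefore suffices to show that any estimator that sees $\bv{G}$ and $d\bv{g}+\bv{G}^T\bv{u}+\bv{z}$ has error at least $cU/\sqrt m$ with probability at least $0.8$.

For fixed $\bv{u}$, let $\mathcal{L}_{\bv{u}}$ be the density of $(\bv{G},\bv{G}^T\bv{u}+\bv{z})$ with respect to the law of $(\bv{G},U\bv{z})$. It is a product over the $m$ queries. By Mehler's formula, the factor for a query $\bv{x}$ with response $y$ is $\sum_{l\geq0}(\|\bv{u}\|_2/U)^l\,\mathrm{h}_l(\bv{u}^T\bv{x}/\|\bv{u}\|_2)\,\mathrm{h}_l(y/U)$, where the $\mathrm{h}_l$ are the orthonormal Hermite polynomials. If $\bv{u}$ and $\bv{u}'$ share $j$ non-zero positions, then under the reference law
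\begin{align*}
\E[\mathcal{L}_{\bv{u}}\mathcal{L}_{\bv{u}'}]=\left(1-\frac{\bv{u}^T\bv{u}'}{U^2}\right)^{-m}=\left(1-\frac jk+\frac jkU^{-2}\right)^{-m}\leq U^{2mj/k}=\left(\frac{b}{100k}\right)^j,
\end{align*}
by the AM-GM inequality. For independent $\bv{u}$ and $\bv{u}'$, the count $j$ is binomial with parameters $k$ and $1/b$. So the average of $\mathcal{L}_{\bv{u}}$ over $\bv{u}$ has second moment at most $(1+1/(100k))^k\leq e^{0.01}$, and the two laws are within total variation distance $\frac12\sqrt{e^{0.01}-1}<0.06$.

At this cost in probability, we may assume that the estimator sees $\bv{G}$ and $d\bv{g}+U\bv{z}$. The conditional law of $d$ is then Gaussian with variance $U^2/(1+\|\bv{g}\|_2^2)$, and $\|\bv{g}\|_2^2\leq100m$ with probability at least $0.99$. For a small enough $c$, the error is therefore at least $cU/\sqrt m$ with probability at least $0.9$. Subtracting $0.06$ leaves more than the required $0.8$.
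\end{proof}

\end{document}
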